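# Sparse Classification with Unknown Coefficients: The Sharp Threshold for Support Recovery at Linear Sparsity and Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to recover the support of a sparse linear classifier whose nonzero coefficients are unknown real numbers. The $p$ features are independent standard Gaussians. The classifier has unit norm and $k=\Theta(p)$ nonzero coefficients of magnitude at least $\mu$, with $k/p$ and $k\mu^2$ bounded away from one. The noise variance is $\sigma^2=O(k\mu^2/\log p)$, and may be zero. Under these assumptions, minimax support recovery has a sharp threshold at
$$n^\star=\frac{8\log p}{J\mu^2}\sqrt{\sigma^2+\frac{k\mu^2}{8\log p}},\qquad J\approx0.72 .$$
With $(1-\epsilon)n^\star$ samples, the worst-case error probability of every method tends to one. With $(1+\epsilon)n^\star$ samples, solving a bounded number of convex problems recovers the support with high probability. We also find the exact exponent of the number of missed features. Without noise, and with $\beta n^\star$ samples for $0<\beta<1$, this number is $p^{1-\beta^2+o(1)}$.

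## 1. Introduction

A sparse classifier is useful for interpretation only if it selects the right features. Consider $n$ independent observations
$$y_i=\operatorname{sign}(x_i^\top w+\varepsilon_i),\qquad x_i\sim\mathcal N(0,I_p),\quad \varepsilon_i\sim\mathcal N(0,\sigma^2),\tag{1}$$
where $\varepsilon_i$ is independent of $x_i$ and $w$ belongs to
$$\mathcal W=\{w\in\mathbb R^p:\ \|w\|_2=1,\ \|w\|_0=k,\ |w_j|\ge\mu\text{ whenever }w_j\ne0\}.$$
The goal is to recover the support $S$ of $w$.

Bertsimas, Pauphilet and Van Parys (2017) solved cardinality-constrained classification problems to optimality. They observed that accuracy improves gradually with $n$, whereas it jumps in regression. For known equal coefficients, they proved that $O((2+k\sigma^2)k\log(p-k))$ samples suffice, in our normalization. When $k=\Theta(p)$ and the noise is low, this is at best of order $p\log p$, while the necessary condition of Scarlett and Cevher (2017) is of order $p\sqrt{\log p}$. They asked whether the gap reflects the absence of a phase transition.

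Mazumdar and Sangwan (2025) improved the dependence on the noise for equal coefficients, but their bounds remain of order $p$ and $p\log p$ in this regime. For unknown coefficients, ranking features by correlation succeeds with $O(\mu^{-2}\log p)$ samples at low noise (Gupta et al. 2010, Haupt and Baraniuk 2011). Bounds on the $\ell_2$ error give $k/\mu$ samples without noise, up to logarithms (Jacques et al. 2013, Matsumoto and Mazumdar 2025). None of these results locates a threshold.

We settle the question for the class $\mathcal W$. This is the problem that sparse logistic regression and sparse SVM face, since they have to fit the coefficients as well as the support.

**Contributions.** The results below assume linear sparsity, low noise and $n\mu/\sqrt k\to\infty$ (Assumption 1). They involve an explicit effective signal strength $\lambda$, equal to $Jn\mu/\sqrt k$ when $\sigma=0$.

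1. If $k\mu^2$ is bounded away from one, every method misses at least $k\exp(-(1+o(1))\lambda^2/8)$ features in the worst case, as long as this number is at least one (Theorem 3). This lower bound is our main result. It holds even without noise, because uncertainty about the coefficients acts as noise.
2. An algorithm based on convex optimization attains the same exponent (Theorem 2).
3. Consequently, perfect recovery has a sharp threshold at $n^\star$ (Theorem 4). When $k\mu^2$ is a constant below one, $n^\star$ has order $p\sqrt{\log p}$, even if $\sigma=0$.

*Table 1. Conditions for perfect recovery when $k/p$ and $k\mu^2$ are constant and $\sigma^2=O(1/\log p)$.*

| | Setting | Necessary | Sufficient |
|---|---|---|---|
| Scarlett and Cevher (2017) | known coefficients, $\sigma^2\asymp1/\log p$ | $\Omega(p\sqrt{\log p})$ | – |
| Bertsimas et al. (2017) | known coefficients | – | $O((2+k\sigma^2)p\log p)$ |
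| Mazumdar and Sangwan (2025) | known coefficients | $\Omega(p)$ | $O(p\log p)$ |
| Theorem 4 | unknown coefficients, $k\mu^2<1$ | $(1-o(1))n^\star$ | $(1+o(1))n^\star$ |

**Structure.** Section 2 presents and analyzes the algorithm. Section 3 states the lower bound and the threshold, and discusses them. The appendix proves the lower bound.

**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_s$ for the $\mathcal N(0,s^2)$ density, and $Z$ for an independent standard normal variable. The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. We set
$$J=\frac1{\sqrt{2\pi}}\int\frac{\phi^2}{\Phi(1-\Phi)}=\sqrt{\frac2\pi}\int\frac{\phi^2}{\Phi}\approx0.72,$$
and define $r(n,d)$ as the positive root of
$$nJr^2=d\sqrt{\sigma^2+r^2}.\tag{2}$$
Multiplying $d/n$ by $t\ge1$ multiplies $r(n,d)$ by a factor in $[\sqrt t,t]$. If $\sigma=O(d/n)$, then $r(n,d)\asymp d/n$.

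A method returns a set $\hat S$ of $k$ features. It may be randomized and may use $k,\mu,\sigma$. Its error $\operatorname{Err}(\hat S)=|S\setminus\hat S|$ is both the number of missed features and the number of false ones.

## 2. Convex Framework

In this section, we construct an estimator for classification without sparsity and then use it to select features.

### 2.1. Dense Classification

Let $\xi=\phi/\Phi$. Then $-1<\xi'<0$ and $\xi''>0$ (Sampford 1953). For $\kappa\in(0,1)$, define a loss $\ell$ on $\mathbb R$ by
$$\ell(t+\kappa\xi(t))=-\log\Phi(t)-\tfrac\kappa2\xi(t)^2 .$$
Differentiating gives $\ell'(t+\kappa\xi(t))=-\xi(t)$ and $0<\ell''\le1/(1-\kappa)$. The Fenchel conjugate $\hat\ell$ has domain $(-\infty,0]$, is continuous there, and satisfies
$$\max_\alpha\ \{\alpha t-\hat\ell(\alpha)-\tfrac\kappa2\alpha^2\}=-\log\Phi(t).\tag{3}$$
Losses of this kind are due to Kinouchi and Caticha (1996) and Bean et al. (2013). Taheri et al. (2020) analyze them for fixed $n/d$ with the comparison theorem below. We adapt that approach to $n/d\to\infty$.

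**Lemma 1** (Gordon 1988, Thrampoulidis et al. 2015). *Let the matrix $A$ and the vectors $g,h$ have independent standard normal entries. Let $u,\alpha$ range over compact sets, let $\psi$ be continuous, and put*
$$P=\min_u\max_\alpha\ \alpha^\top Au+\psi(u,\alpha),\qquad P'=\min_u\max_\alpha\ \|u\|g^\top\alpha+\|\alpha\|h^\top u+\psi(u,\alpha).$$
*Then $\mathbb P(P<t)\le2\mathbb P(P'\le t)$ for all $t$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(P>t)\le2\mathbb P(P'\ge t)$.*

**Theorem 1.** *Let $d\to\infty$, $n/d\to\infty$, $\sigma=O(d/n)$ and $r=r(n,d)$. Fix $\epsilon>0$. There is a unit-norm estimator $\hat w$, obtained from one convex problem, with the following property. If the data follow (1) for a unit vector $w\in\mathbb R^d$ and a noise variance $\sigma_1^2=\sigma^2+o(r^2)$, then $\|\hat w-w\|\le(1+\epsilon)r$ w.h.p. The law of $\hat w$ is invariant under orthogonal maps that fix $w$.*

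*Proof of Theorem 1.* Fix a small $\eta>0$. Replace each $x_i$ by $\sqrt{1-\eta r^2}\,x_i+\sqrt\eta\,r\,x_i'$, where $x_i'$ is an independent copy. This adds $\eta r^2+o(r^2)$ to the noise variance. Adding $\eta r^2$ to $\sigma^2$ multiplies the root of (2) by at most $\sqrt{1+\eta}$. With $s^2=\sigma^2+r^2$, we may therefore assume that $\kappa=r^2/s^2$ stays in a compact subset of $(0,1)$. Passing to subsequences, we assume that it converges. By (2), $d=J\kappa ns$.

Let $v_0$ be the normalized sum of $y_ix_i$ over $\lceil\sqrt{nd}\rceil$ samples. Then $v_0^\top w\to1$ in probability. On the remaining $(1-o(1))n$ samples, solve
$$\min_v\ \sum_i\ell(y_ix_i^\top v/s)\quad\text{s.t.}\quad v_0^\top v=1 .$$
Let $\hat w$ be the normalized minimizer, or $v_0$ if there is none. The procedure is orthogonally equivariant, which gives the invariance claim.

Condition on $v_0$, and let $e\perp w$ be a unit vector in the span of $w$ and $v_0$. Feasible points have the form $v=\beta w+s\gamma e+su$ with $u\perp w,e$. Here $\beta$ is affine in $\gamma$ and tends to one for bounded $\gamma$. The objective is
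$$\mathcal L(\gamma,u)=\sum_i\ell(\beta z_i/s+\gamma b_i+a_i^\top u),$$
where $z_i=y_ix_i^\top w$ has density $2\phi(z)\Phi(z/\sigma_1)$, and $(b_i,a_i)$ is standard normal and independent of $z_i$.

Write $\ell$ through its conjugate and apply Lemma 1 conditionally on $(z_i,b_i)_i$. To meet the compactness assumption, restrict $\alpha$ to a box and let the box grow. This is legitimate because $\hat\ell$ grows quadratically. With $R=\|u\|$ and $t_i=\beta z_i/s+\gamma b_i+Rg_i$, the auxiliary objective is
$$\mathcal L'(\gamma,u)=\max_\alpha\ \alpha^\top t+\|\alpha\|h^\top u-\sum_i\hat\ell(\alpha_i).$$
For $\varphi=-\log\Phi$ or $\varphi=\xi^2$, we have
$$\frac1{ns}\sum_i\varphi(t_i)\to\sqrt{\frac2\pi}\int\varphi(t)\,\Phi\Big(\frac t{\sqrt{1-\kappa+\gamma^2+R^2}}\Big)dt\tag{4}$$
in probability. Indeed, the mean converges by dominated convergence and the variance is $O(1/(ns))$. For $\varphi=-\log\Phi$, the left side is convex in $(\gamma,R)$, so the convergence is uniform on compact sets.

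Define
$$\mathcal D(x)=-\sqrt{\frac2\pi}\int\log\Phi(t)\,\Phi\Big(\frac t{\sqrt{1-\kappa+x}}\Big)dt-\frac{Jx}2 .$$
Its derivative is $(2\pi)^{-1/2}\,\mathbb E\,\xi(\sqrt{1-\kappa+x}\,Z)-J/2$. This vanishes at $x=\kappa$ and is strictly increasing because $\xi$ is strictly convex. Hence $\mathcal D(\kappa+\eta)>\mathcal D(\kappa)$.

First consider the sphere $\gamma^2+R^2=\kappa+\eta$, treating each sign of $\gamma$ separately so that $\gamma$ is a function of $u$. We have $\|\alpha\|h^\top u\ge-\kappa\|\alpha\|^2/2-R^2\|h\|^2/(2\kappa)$. By (3) and (4), uniformly on this sphere,
$$\mathcal L'\ge-\sum_i\log\Phi(t_i)-\frac{R^2\|h\|^2}{2\kappa}\ge ns\,(\mathcal D(\kappa+\eta)-o_P(1)).$$

Next consider the convex set $\{\gamma=0,\ R^2\le\kappa\}$, and take $u=-\sqrt\kappa\,h/\|h\|$. Then $\mathcal L'\le\sum_i\ell(t_i+\Delta_i)$ whenever $\|\Delta\|^2\le\kappa\|h\|^2$. By (4), both $\sum_i\kappa^2\xi(t_i)^2$ and $\kappa\|h\|^2$ equal $(1+o_P(1))J\kappa^2ns$. We can thus take $\Delta$ to be $1-o_P(1)$ times the vector $(\kappa\xi(t_i))_i$. Since $\ell''$ is bounded, the definition of $\ell$ and (4) give $\mathcal L'\le ns\,(\mathcal D(\kappa)+o_P(1))$.

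By Lemma 1, w.h.p. the minimum of $\mathcal L$ on the sphere exceeds its value at an interior point. By convexity, the minimizer satisfies $\gamma^2+R^2\le\kappa+\eta$. Thus $\|\hat w-w\|\le(1+o(1))s\sqrt{\kappa+\eta}$. Since $s\sqrt\kappa=r$, a small enough $\eta$ proves the theorem. ∎

By invariance, $\hat w=\beta w+\delta\omega$, where $\omega$ is uniform on the unit sphere of $w^\perp$ and independent of $(\beta,\delta)$. On the event in Theorem 1, $\beta=1-o(1)$ and $\delta\le(1+\epsilon)r$. We will combine this with the spherical cap bound
$$\mathbb P(|\omega_j|\ge t)\le2e^{-(d-1)t^2/2}.\tag{5}$$

### 2.2. Screening and Refitting Algorithm

From now on, $r=r(n,k)$ and $\lambda=\mu\sqrt k/r$.

**Assumption 1.** *As $p\to\infty$, the ratio $k/p$ stays in a compact subset of $(0,1)$, $k\mu^2\le1$, $\sigma=O(k/n)$, and $n\mu/\sqrt k\to\infty$.*

Under this assumption, $r\asymp k/n$, $\lambda\to\infty$ and $r\le1/\lambda$. Fitting all $p$ features at once would give the error $r(n,p)$. Algorithm 1 reduces it to nearly $r(n,k)$.

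> **Algorithm 1** (with a small parameter $\eta>0$). Each fit uses the estimator of Theorem 1 with $\epsilon=\eta$.
>
> 1. Fit all $p$ features on the first $\lceil n/\sqrt\lambda\rceil$ samples. Let $T$ contain the $\lceil(1+\eta)k\rceil$ features with the largest $|\hat w_j|$.
> 2. Cover the complement of $T$ by $O(1/\eta)$ blocks of $\lceil\eta k\rceil$ features. For each block, fit $T$ and that block on the remaining samples.
> 3. Score each feature by $|\hat w_j|$ in the first fit of Step 2 that contains it. Return the $k$ features with the highest scores.

**Theorem 2.** *Under Assumption 1, for every $\epsilon>0$ and every small enough $\eta$, Algorithm 1 satisfies*
$$\sup_{w\in\mathcal W}\mathbb P\Big(\operatorname{Err}(\hat S)>k\,e^{-(1-\epsilon)\lambda^2/8}\Big)\to0 .$$

*Proof of Theorem 2.* The fit in Step 1 has error $O(\sqrt\lambda\,r)=o(1)$ w.h.p. By (5), this event and $|\delta\omega_j|\ge t$ occur together with probability at most $2e^{-c\lambda t^2/\mu^2}$. Hence w.h.p. only $o(k)$ null features have $|\hat w_j|>\mu/2$, and $T$ contains every feature above that level.

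A true feature below that level has $|\delta\omega_j|\ge|w_j|/3$. Moreover,
$$\sum_{j\in S}w_j^2e^{-c\lambda w_j^2/\mu^2}\le k\mu^2e^{-c\lambda}=r^2\lambda^2e^{-c\lambda}.$$
Markov's inequality gives $\|w_{T^c}\|^2=o_P(r^2)$.

Condition on $T$. In a fit of Step 2 with feature set $I$, the omitted features act as independent Gaussian noise. The data follow (1) with classifier $w_I/\|w_I\|$ and noise variance $\sigma^2+o(r^2)$. By Theorem 1, w.h.p. all of these finitely many fits have error at most $(1+5\eta)r$.

Call a feature misplaced if it is true with score at most $\mu/2$, or null with score above $\mu/2$. Match each missed feature with a distinct false one. Every such pair contains a misplaced feature, so $\operatorname{Err}(\hat S)$ is at most the number of misplaced features.

When the fits are accurate, a misplaced feature has $|\delta\omega_j|\ge(1/2-o(1))\mu$. By (5), this has probability at most $2e^{-(1-10\eta)\lambda^2/8}$ for large $p$. Markov's inequality concludes the proof if $\eta<\epsilon/10$. ∎

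## 3. Information-Theoretic Limits of Support Recovery

In this section, we show that no method improves on the exponent of Theorem 2.

### 3.1. Intuition and Statement of the Necessary Condition

Suppose that each of the $k$ coefficients can be determined only up to an error $\tau$. When we test one more feature, these errors add a variance $k\tau^2$ to the noise. A label with total noise level $s$ carries Fisher information about $J/s$ on each coefficient. Consistency requires
$$\tau^{-2}=nJ/\sqrt{\sigma^2+k\tau^2},$$
which is (2) with $r^2=k\tau^2$.

Each coefficient should then behave like a Gaussian observation with standard deviation $\tau=\mu/\lambda$. Distinguishing $0$ from $\mu$ in such an observation fails with probability about $e^{-\lambda^2/8}$. The following theorem confirms this prediction.

**Theorem 3.** *Suppose that Assumption 1 holds and $\limsup k\mu^2<1$. Fix $\epsilon>0$ and suppose that $N:=k\,e^{-(1+\epsilon)\lambda^2/8}\ge1$. Then*
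$$\inf_{\hat S}\ \sup_{w\in\mathcal W}\ \mathbb P\big(\operatorname{Err}(\hat S)>N\big)\to1 .$$

The proof is in the appendix. It has three ingredients: (a) a reduction to linear regression with log-concave noise, (b) a recursion for the Fisher information that identifies $\tau$, and (c) a correspondence between rare swaps of two features and typical events in a model with $\Theta(\lambda^2)$ extra features.

**Theorem 4.** *Suppose that $k/p$ stays in a compact subset of $(0,1)$, $\limsup k\mu^2<1$ and $\sigma^2=O(k\mu^2/\log p)$. Let*
$$n^\star=\frac{8\log p}{J\mu^2}\sqrt{\sigma^2+\frac{k\mu^2}{8\log p}} .$$
*For fixed $\epsilon\in(0,1)$, the minimax error probability $\inf_{\hat S}\sup_{w\in\mathcal W}\mathbb P(\hat S\ne S)$ tends to one if $n\le(1-\epsilon)n^\star$, and to zero if $n\ge(1+\epsilon)n^\star$.*

*Proof of Theorem 4.* The minimax error probability is nonincreasing in $n$, so we may take $n\sim(1\pm\epsilon)n^\star$. Assumption 1 then holds. By (2), $n=n^\star$ corresponds to $\lambda^2=8\log p$.

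Above $n^\star$ we get $\lambda^2\ge(1+\epsilon-o(1))8\log k$, and the bound of Theorem 2 can be made smaller than one. Below $n^\star$ we get $\lambda^2\le(1-\epsilon+o(1))8\log k$, and Theorem 3 applies. ∎

### 3.2. Discussion

Without noise, $n^\star=\sqrt{8k\log p}/(J\mu)$. With $n=\beta n^\star$ and $0<\beta<1$, Theorems 2 and 3 show that the best method misses $p^{1-\beta^2+o(1)}$ features in the worst case. So accuracy improves gradually, while the probability of perfect recovery jumps. In noiseless regression, by contrast, $p$ samples determine $w$.

Theorem 1 gives a vanishing $\ell_2$ error as soon as $n/p\to\infty$. In our regime, support recovery is therefore strictly harder than estimation, as Bertsimas et al. (2017) suggested.

Theorem 2 allows $k\mu^2=1$, which includes the binary classifiers of Bertsimas et al. (2017). For them, $O(p\sqrt{\log p})$ samples suffice when $\sigma^2=O(1/\log p)$. This is the order of the necessary condition of Scarlett and Cevher (2017).

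Theorem 3 cannot hold for binary classifiers, by a first-moment argument in the style of Gardner and Derrida (1989). At most $e^{4\sqrt{jp}}$ supports miss $j$ features. When $\sigma=0$, each fits the data with probability at most $\exp(-\frac n\pi\sqrt{j/(2p)})$, so $20p$ samples suffice. Yet for $k\mu^2=0.99$, the coefficients in our hard instance agree to within one percent, and order $p\sqrt{\log p}$ samples are needed.

The constant $J$ is known from dense classification. The Bayes error of the perceptron is about $0.442\,d/n$ (Opper and Haussler 1991), and $0.442\approx1/(\pi J)$. Barbier et al. (2019) proved the underlying formula for fixed $n/d$. Such results describe typical coordinates. Perfect recovery depends on the worst coordinates and requires $n/d\to\infty$.

The level $\lambda^2=8\log p$ is the selection threshold of the Gaussian sequence model at linear sparsity (Butucea et al. 2018). Ndaoud and Tsybakov (2020) reduce regression to that model by a two-stage procedure, an idea that Algorithm 1 also uses.

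## 4. Conclusion

For independent Gaussian features, linear sparsity and low noise, we found the sharp threshold for support recovery with unknown coefficients, and the exponent of the error below it. The unknown coefficients cost as much as an additional noise variance $k\mu^2/(8\log p)$. Our results do not cover sublinear sparsity or correlated features. We also leave open whether cardinality-constrained logistic regression or SVM attains $n^\star$.

## Appendix. Proof of the Necessary Condition

### A.1. Preliminary Results on Log-Concave Distributions

We use three standard facts.

- Marginals and convolutions of log-concave densities are log-concave (Prékopa 1973).
- A density $e^{-V}$ with $V(x)-\|x\|^2/(2\rho^2)$ convex has covariance at most $\rho^2I$ (Brascamp and Lieb 1976).
- A log-concave density on $\mathbb R$ is bounded by the inverse of its standard deviation (Lovász and Vempala 2007).

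**Lemma 2** (Eldan and Klartag 2008, Theorem 1). *There are universal constants $c,C>0$ such that the following holds. Let $Y\in\mathbb R^D$ be log-concave with mean zero and identity covariance. Let $E$ be a uniformly random subspace of dimension at most $D^c$. With probability at least $1-Ce^{-D^c}$, the density of the projection of $Y$ onto $E$ is within a factor $1\pm CD^{-c}$ of the standard normal density on the ball of radius $D^c$.*

We need a version for other covariances.

**Lemma 3.** *There are universal constants $c,C>0$ such that the following holds for large $Q$. Let $U\in\mathbb R^D$ be centered and log-concave with covariance $\Sigma\preceq(\operatorname{tr}\Sigma/Q)I$, and put $\hat\tau^2=\operatorname{tr}\Sigma/D$. Let $O$ be a uniformly random $q\times D$ matrix with orthonormal rows, where $q\le Q^c$. With probability at least $1-CQ^{-c}$, the density of $OU/\hat\tau$ is within a factor $1\pm CQ^{-c}$ of the standard normal density on the ball of radius $Q^c$.*

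*Proof of Lemma 3.* Write $O=O_2O_1$, where the factors are independent and uniform, and $O_1$ has $\lfloor Q^{1/4}\rfloor$ rows. Put $\Sigma_1=O_1\Sigma O_1^\top/\hat\tau^2$. Each entry of $\Sigma_1-I$ has second moment at most $2\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2\le2/Q$. Thus $\|\Sigma_1-I\|_F\le Q^{-1/8}$ with probability at least $1-2Q^{-1/4}$.

Fix such an $O_1$. Then $OU/\hat\tau=O_2\Sigma_1^{1/2}Y$ for a centered log-concave $Y$ with identity covariance. The row space of $O_2\Sigma_1^{1/2}$ is distributed as the span of $q$ independent $\mathcal N(0,\Sigma_1)$ vectors. By Pinsker's inequality, its law is within $C\sqrt q\,Q^{-1/8}$ of uniform in total variation.

Lemma 2 now compares the density of $OU/\hat\tau$ with that of $\mathcal N(0,O_2\Sigma_1O_2^\top)$. At a point $x$, the latter is within a factor $\exp(\pm CQ^{-1/8}(q+\|x\|^2))$ of the standard normal density. Decreasing $c$ completes the proof. ∎

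### A.2. A Hard Prior and a Reduction to Regression

Since $N\ge1$, we have $\lambda^2\le8\log k$. Let $M\to\infty$ with $M\le\lambda^{1/4}$. Its rate of growth is fixed in Lemma 6. Set
$$\tau=\frac\mu\lambda=\frac r{\sqrt k},\quad \rho=M\tau,\quad K=\Big\lfloor\frac k\lambda\Big\rfloor,\quad d=k-K-1,\quad m=\lceil e^\lambda\rceil,\quad \mu'=(1+\lambda^{-1/2})\mu .$$
Note that $m=k^{o(1)}$ and $k\rho^2\le\lambda^{-3/2}$.

Draw $u\in\mathbb R^d$ with independent coordinates. The first $m$ are $\mathcal N(0,\rho^2)$. The others have density $\rho^{-1}\cos^2(\pi t/(2\rho))$ on $[-\rho,\rho]$. Both densities satisfy the Brascamp–Lieb condition above and have Fisher information at most $\pi^2/\rho^2$.

Independently, draw a uniform $K$-element subset $B$ of $2K$ candidate features. Put $\tilde w=(1,u,\mu'\mathbf 1_B,0)\in\mathbb R^p$. Let $H$ be the reflection of the first $d+1$ coordinates that sends $(1,0,\dots,0)$ to $(1,\dots,1)/\sqrt{d+1}$. Our prior is the law of $w=H\tilde w/\|\tilde w\|$.

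We check that $w\in\mathcal W$ w.h.p. We have $\|\tilde w\|^2\le1+3/\lambda$ and $\|u\|_\infty\le2\rho\sqrt\lambda=o(\mu)$ w.h.p. The reflection moves $(0,u)$ by $O_P(\rho)$. Hence the first $d+1$ entries of $w$ equal $(1+o(1))/\sqrt k$, which exceeds $\mu$. The entries in $B$ are at least $\mu$ by the choice of $\mu'$.

After applying $H$ to the features, the labels have the form
$$y=\operatorname{sign}(h+a^\top v+\sigma\|\tilde w\|Z),\qquad v=(u,\mu'\mathbf 1_B),$$
where $(h,a)$ is standard normal and observed. The remaining features are independent of everything else. We replace $\sigma\|\tilde w\|$ by a deterministic level $\sigma_0$, at a cost $o(1)$ in total variation.

- If $\sigma<r/k^2$, take $\sigma_0=r/k^2$. Some label changes with probability $O(nr/k^2)+o(1)=o(1)$.
- Otherwise, take $\sigma_0^2=\sigma^2\,\mathbb E\|\tilde w\|^2$. The relative change in the noise level is $\delta=O_P(\sqrt k\rho^2)$. For $|\delta|\le1/2$, the squared Hellinger distance between Bernoulli laws with means $\Phi(t)$ and $\Phi((1+\delta)t)$ is at most $C\delta^2e^{-t^2/16}$. Taking $t=x^\top w/\sigma$ and summing over the samples gives $Cn\sigma\delta^2=O_P(k^2\rho^4)=o_P(1)$.

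In both cases, $\sigma_0\ge r/k^2$ and $\sigma_0^2=\sigma^2+o(r^2)$, uniformly in $M$.

Let $W=n$ and $n'=\lceil(1+n^{-1/4})nW/\sqrt{2\pi}\rceil$. Let the variables $\zeta_i$ be independent, each the sum of a $\mathcal N(0,\sigma_0^2)$ variable and an independent uniform variable on $[-W/2,W/2]$. Their density is smooth, positive and log-concave. The next lemma uses the principle of dithered quantization (Schuchman 1964).

**Lemma 4.** *Suppose that we observe $n'$ pairs $(a_i,\ z_i=a_i^\top v+\zeta_i)$ with standard normal $a_i$. Without knowing $v$, we can simulate $n$ independent copies of $(h,a,\operatorname{sign}(h+a^\top v+\sigma_0Z))$, with $(h,a)$ standard normal. The total variation error is $o(1)$, uniformly over $\|v\|\le1$.*

*Proof of Lemma 4.* Write $z_i$ as $b_i=a_i^\top v+\sigma_0Z_i$ plus its uniform part. W.h.p., $|b_i|\le W/2$ for all $i$. Put $y_i=\operatorname{sign}(z_i)$ and $h_i=y_iW/2-z_i$.

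Given $(a_i,Z_i)$ with $|b_i|\le W/2$, the positive values of $z_i$ map isometrically onto $[-b_i,W/2)$, and the others onto $[-W/2,-b_i]$. So $h_i$ is uniform on $[-W/2,W/2]$ and $y_i=\operatorname{sign}(h_i+b_i)$ almost surely.

Keep sample $i$ with probability $e^{-h_i^2/2}$. At least $n$ samples are kept w.h.p. Their offsets $h_i$ are standard normal, up to a negligible truncation. ∎

It therefore suffices to prove the lower bound in the regression model
$$z=z^0+\mu'\sum_{j\in B}G_j,\qquad z^0=Xu+\zeta.\tag{6}$$
Here $z$, the $n'\times d$ matrix $X$, and the $2K$ columns $G_j$ are observed. The entries of $X$ and of the $G_j$ are independent standard normals.

We also use an auxiliary model. Let $q=\lceil(1+\epsilon/2)\lambda^2/2\rceil$. Independently draw a standard normal $n'\times q$ matrix $\Gamma$ and a vector $t\sim\mathcal N(0,\rho^2I_q)$. We observe $X$, $\Gamma$ and
$$z'=Xu+\Gamma t+\zeta.\tag{7}$$
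Its parameter $\theta=(u,t)$ has dimension $D=d+q\sim k$. Its posterior is log-concave with covariance at most $\rho^2I$. This remains true if samples or columns are removed from the model.

### A.3. Posterior Variance of One Coefficient

For a density $f$ with distribution function $F$, let $\mathcal I(f)=\int f^2/(F(1-F))$. In particular, $\mathcal I(\phi_s)=\sqrt{2\pi}J/s$.

**Lemma 5.** *Let $U$ be log-concave in dimension $D'\in[k/2,2k]$, with covariance $\Sigma\preceq\rho^2I$ and $R^2=\operatorname{tr}\Sigma$. For a standard normal vector $a$, let $f_a$ be the density of $a^\top U+\sigma_0Z$ given $a$. Uniformly over such $U$,*
$$\mathbb E_a\,\mathcal I(f_a)\le\frac{\sqrt{2\pi}J+o(1)}{\sqrt{\sigma_0^2+R^2}}+o(1)\,\frac r{R^2}.$$

*Proof of Lemma 5.* Center $U$. Put $\iota=f_a\circ F_a^{-1}$, so that $\mathcal I(f_a)=\int_0^1\iota(x)/(x(1-x))\,dx$. Let $\iota_0=\phi\circ\Phi^{-1}$. Since $\iota_0'=-\Phi^{-1}$, the Cauchy–Schwarz inequality gives $|\iota_0(x)-\iota_0(x')|\le|x-x'|^{1/2}$. In particular $\phi^2\le\min(\Phi,1-\Phi)$.

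As $f_a$ is a mixture of translates of $\phi_{\sigma_0}$, Jensen's inequality yields $\iota(x)\le\sqrt{\min(x,1-x)}/\sigma_0$. For every $b>0$, direct integration gives
$$\int_0^1\frac{\min\{b,\ \sqrt{\min(x,1-x)}/\sigma_0\}}{x(1-x)}\,dx\le8b\Big(1+\log_+\frac1{b\sigma_0}\Big).\tag{8}$$
Let $s_a^2=\sigma_0^2+a^\top\Sigma a$ and $s^2=\sigma_0^2+R^2$. Log-concavity gives $\iota\le1/s_a$. Since $s/\sigma_0\le k^3$, (8) implies
$$\mathcal I(f_a)\le8/\sigma_0\qquad\text{and}\qquad\mathcal I(f_a)\le C\log k\,(s_a^{-1}+s^{-1}).\tag{9}$$

*Case 1: $R<rk^{-1/4}$.* Diagonalizing $\Sigma$ and using convexity,
$$\mathbb E s_a^{-1}\le\mathbb E(\sigma_0^2+R^2Z^2)^{-1/2}\le C(\log k)/R.$$
By (9), $\mathbb E\,\mathcal I(f_a)\le C(\log k)^2/R=o(r/R^2)$.

*Case 2: $R\ge rk^{-1/4}$.* Lemma 3 applies with $Q=k^{1/3}$ to the direction of $a$. Put $R_1=R\|a\|/\sqrt{D'}$ and $\eta=k^{-c}$ for a small $c$. Outside an event of probability $O(\eta)$, we have $R_1=(1+o(1))R$, and the density of $a^\top U$ differs from $\phi_{R_1}$ by $O(\eta)$ in $L^1$ and by $O(\eta/R_1)$ in $L^\infty$. The last bound uses unimodality outside the ball of Lemma 3.

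Convolve with $\phi_{\sigma_0}$, and let $s_1^2=\sigma_0^2+R_1^2$. We obtain $\|f_a-\phi_{s_1}\|_1=O(\eta)$ and
$$\|f_a-\phi_{s_1}\|_\infty\le C\eta\min(R_1^{-1},\sigma_0^{-1})\le C\eta/s_1.$$
The Hölder bound on $\iota_0$ then gives $\iota\le(\iota_0+C\sqrt\eta)/s_1$. By (8),
$$\mathcal I(f_a)\le(\sqrt{2\pi}J+C\sqrt\eta\log k)/s_1 .$$

It remains to treat the exceptional event. The eigenvalues of $\Sigma/R^2$ sum to one and are at most $1/4$. By convexity, $\mathbb E[R^2/a^\top\Sigma a]\le\mathbb E[4/\chi_4^2]=2$, so $\mathbb Es_a^{-2}\le3/s^2$. By (9) and Cauchy–Schwarz, the exceptional event contributes $O(\sqrt\eta\log k)/s$. ∎

The next proof combines the van Trees argument (Gill and Levit 1995) with a leave-one-out computation in the spirit of the cavity method (Mézard 1989).

**Lemma 6.** *Let $V_j$ be the posterior variance of $\theta_j$ in model (7). If $M\to\infty$ slowly enough, then $\max_j\mathbb E|V_j/\tau^2-1|\to0$.*

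*Proof of Lemma 6.* We show that $\mathbb E[\tau^2/V_j]$ and $\mathbb E[V_j/\tau^2]$ are both at most $1+o(1)$, uniformly in $j$. With $V=V_j/\tau^2$, the claim then follows from
$$(\mathbb E|V-1|)^2\le\mathbb EV\cdot\mathbb E[V+V^{-1}-2].$$

*Step 1: removing a coefficient.* Let $A=[X,\Gamma]$. For $I\subseteq\{1,\dots,D\}$, let $p_I$ be the density of $A_I\theta_I+\zeta$ given $A_I$, and put
$$\Theta(I)=\mathbb E\|\nabla\log p_I(A_I\theta_I+\zeta)\|^2.$$
In the model with columns $I$ and response $z$, the posterior density of $\theta_j$ at $x$ is proportional to $\pi_j(x)\,p_{I\setminus j}(z-xA_j)$, where $\pi_j$ is its prior. Its inverse variance $1/V_j^I$ is at most its Fisher information.

Its score at $x=\theta_j$ is $(\log\pi_j)'(\theta_j)-A_j^\top\nabla\log p_{I\setminus j}(z-\theta_jA_j)$. The column $A_j$ is independent of $\theta_j$ and of this gradient. Taking the expected square gives
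$$\mathbb E[1/V_j^I]\le\pi^2/\rho^2+\Theta(I\setminus j).\tag{10}$$
The same bound holds if one sample is removed on the left side, because the score of a marginal is a conditional expectation of the full score.

*Step 2: removing a sample.* Let $U$ follow the posterior given all samples but the first, and let $a$ be the first row of $A_I$. With $f=f_a$, the conditional density of the first response at $x$ is $(F(x_+)-F(x_-))/W$, where $x_\pm=x\pm W/2$. We claim that
$$\frac{(f(x_+)-f(x_-))^2}{F(x_+)-F(x_-)}\le\frac{f(x_+)^2}{F(x_+)}+\frac{f(x_-)^2}{1-F(x_-)} .$$
Suppose that $f(x_+)\ge f(x_-)$. By log-concavity $f/F$ is nonincreasing, so $(f(x_+)-f(x_-))/(F(x_+)-F(x_-))\le f(x_+)/F(x_+)$. The first term on the right then suffices. The other case is symmetric.

Integrating in $x$ and summing over the samples gives
$$\Theta(I)\le\frac{n'}W\,\mathbb E\,\mathcal I(f_a).\tag{11}$$

*Step 3: the recursion.* Let $x_i=\max\{1,\ \max_{|I|=i}\tau^2\Theta(I)\}$, and consider $|I|=i\ge D-\sqrt D$. Put $Y=r^2/R^2$, where $R^2$ is the trace of the covariance of $U$. The arithmetic-harmonic mean inequality and (10) give $\mathbb EY\le(1+o(1))x_{i-1}$.

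By (2), $nJ\tau^2\sim\sqrt{\sigma_0^2+r^2}\asymp r$. Hence (11) and Lemma 5 yield
$$\tau^2\Theta(I)\le(1+o(1))\,\mathbb E\varphi(Y)+o(1)\,\mathbb EY,\qquad\varphi(y)=\sqrt{\frac{(\sigma_0^2+r^2)y}{\sigma_0^2y+r^2}} .$$
The function $\varphi$ is concave and increasing, and $\varphi(y)\le\sqrt y\le(1+y)/2$ for $y\ge1$. Therefore, uniformly in $i$,
$$x_i\le(1+o(1))\,\frac{1+x_{i-1}}2 .$$
By (9) and (11), $x_i\le Ck^2$ for all $i$. Iterating the recursion about $\sqrt D$ times gives $x_{D-1}\le1+o(1)$. Now (10) gives $\mathbb E[\tau^2/V_j]\le1+o(1)$.

*Step 4: the reverse bound.* W.h.p., $\|\theta\|^2\le1/\lambda$. Lemma 4 then simulates model (1) with classifier $(1,\theta)/\|(1,\theta)\|$ and noise variance $\sigma^2+o(r^2)$. Apply Theorem 1 with a tolerance that tends to zero slowly. It gives $\hat w=\beta w+\delta\omega$ with error at most $(1+o(1))r$.

Let $\eta\to0$ bound the total probability of the failures so far, including the simulation error. It can be chosen independently of $M\le\lambda^{1/4}$.

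Index the first coordinate by $0$, and estimate $\theta_j$ by $\hat w_j/\hat w_0$, clipped to $[-M\rho,M\rho]$. Before clipping, the error is $\delta(\omega_j-\theta_j\omega_0)/\hat w_0$. When no failure occurs, $\hat w_0=1-o(1)$. Also $\mathbb E[(\omega_j-\theta_j\omega_0)^2\mid\theta]\le(1+\theta_j^2)/D$. Since the posterior mean minimizes the squared error,
$$\mathbb EV_j\le(1+o(1))\tau^2+4M^2\rho^2\eta+4\,\mathbb E\big[\theta_j^2\mathbf 1\{|\theta_j|>M\rho\}\big].$$
With $M=\min(\lambda^{1/4},\eta^{-1/5})$, the last two terms are $o(\tau^2)$. ∎

### A.4. Comparative Likelihood of a Swapped Support

Let $p_0$ be the density of $z^0$ given $X$, and put
$$\Psi(\Delta)=\log p_0(z^0+\Delta)-\log p_0(z^0).$$
This function is smooth and concave. In model (6), replacing $i\in B$ by $j\notin B$ multiplies the posterior probability of the support by $\exp\Psi(\mu'(G_i-G_j))$.

Let $g$ be the unit vector in the direction of $\nabla\Psi(0)$, or any fixed unit vector if this gradient vanishes.

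**Lemma 7.** *Given $(X,z^0)$, let $G^\perp$ be standard normal on $g^\perp$. Let $\chi$ be an independent chi variable with $q$ degrees of freedom. Then $\Psi(\sqrt2\mu'(\chi g+G^\perp))>0$ w.h.p.*

*Proof of Lemma 7.* In model (7), consider the posterior of the $m+q$ Gaussian coordinates $(u_1,\dots,u_m,t)$. It is log-concave with covariance at most $\rho^2I$. By Lemma 6, the trace of its covariance is $(m+q)\hat\tau^2$ with $\hat\tau=(1+o_P(1))\tau$.

The law of this random posterior is invariant under orthogonal maps of $\mathbb R^{m+q}$. Its marginal on the last $q$ coordinates is thus distributed as its marginal on a uniformly random frame. Apply Lemma 3 with $Q=m/(2M^2)$, which exceeds every fixed power of $q$. W.h.p., the posterior density $f$ of $t$ is within a factor $1+o(1)$ of the $\mathcal N(\bar t,\hat\tau^2I_q)$ density, on the ball of radius $5\tau\sqrt q$ around the posterior mean $\bar t$.

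Given the observations, the true $t$ has density $f$. Hence $e=(t-\bar t)/(\tau\sqrt q)$ has norm $1+o_P(1)$. Bayes' rule gives
$$\Psi(\Gamma x)=\log\frac{f(t-x)}{f(t)}+\frac{\|t-x\|^2-\|t\|^2}{2\rho^2}.$$
For $\|x\|\le3\tau\sqrt q$, the last term is $O_P(q/M)$. So the concave function $\psi(x)=\Psi(\tau\sqrt q\,\Gamma x)/q$ satisfies
$$\sup_{\|x\|\le3}\Big|\psi(x)-e^\top x+\tfrac12\|x\|^2\Big|=o_P(1).\tag{12}$$

For every unit vector $x$ and $\delta\in(0,1)$, concavity gives
$$\nabla\psi(0)^\top x\ge\psi(\delta x)/\delta\ge e^\top x-\delta/2-o_P(1)/\delta.$$
This is uniform in $x$, so $\|\nabla\psi(0)-e\|=o_P(1)$. The direction of $\nabla\psi(0)$ is $\omega=\Gamma^\top g/\|\Gamma^\top g\|$.

Put $b=\sqrt2\mu'/(\tau\sqrt q)$, which tends to $2/\sqrt{1+\epsilon/2}\in(0,2)$. By (12), w.h.p.
$$\Psi(\sqrt2\mu'\,\Gamma\omega)=q\,\psi(b\omega)=q\,(b-b^2/2+o_P(1))>0 .$$

Finally, $\Gamma$ is independent of $(X,z^0)$. The component of $\Gamma\omega$ along $g$ is $\|\Gamma^\top g\|$, a chi variable with $q$ degrees of freedom. Its component in $g^\perp$ is an independent standard normal vector, because $\omega$ depends on $\Gamma$ only through $\Gamma^\top g$. ∎

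### A.5. Proof of Theorem 3

We work in model (6), and let $\Pi$ be the posterior law of $B$.

*Step 1: many swaps increase the posterior probability.* Put $s_i=g^\top G_i$ for $i\in B$, and $s_j=-g^\top G_j$ for candidates $j\notin B$. Given $(X,z^0,B)$, these variables are independent standard normals.

Let $s_*=\sqrt{q/2}$. Using independent randomness, mark each candidate $i$ with $s_i\in[s_*,s_*+1]$ with probability $\phi(s_*+1)/\phi(s_i)$. Each candidate is then marked with probability $\phi(s_*+1)$. Given that it is marked, its value $s_i$ is uniform on $[s_*,s_*+1]$.

The expected number of marked candidates on each side of $B$ is
$$L=K\phi(s_*+1)=k\exp\big(-(1+\epsilon/2+o(1))\lambda^2/8\big).$$
Thus $L/N\to\infty$. Since $N\ge1$, w.h.p. each side has at least $L/2$ marked candidates.

For marked $i\in B$ and $j\notin B$, we have
$$\frac{G_i-G_j}{\sqrt2}=\frac{s_i+s_j}{\sqrt2}\,g+G^\perp,$$
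with $G^\perp$ as in Lemma 7. The coefficient of $g$ has density at most $\sqrt2$, supported on $[\sqrt q,\sqrt q+\sqrt2]$. By Stirling's formula, the chi density with $q$ degrees of freedom is bounded below on this interval by a positive constant.

Lemma 7 therefore shows that a marked swap fails to increase $\Pi$ with probability $o(1)$. By Markov's inequality, w.h.p. only $o(L^2)$ marked swaps fail.

Given the observations, call a $K$-element set $B_1$ of candidates *unstable* if it has the following property. After forbidding any $N$ or fewer candidates on each side of $B_1$, at least $L^2/5$ swaps remain that increase $\Pi$. Since $(L/2-N)^2-o(L^2)\ge L^2/5$, the true set $B$ is unstable w.h.p.

*Step 2: few unstable sets are close to the estimate.* Condition on the observations and on any randomness of the method. Let $\hat B$ be the set of candidates in $\hat S$. Let $\mathcal B$ be the family of unstable sets $B_1$ with $|B_1\setminus\hat B|\le N$ and $|\hat B\setminus B_1|\le N$.

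Each $B_1\in\mathcal B$ admits at least $L^2/5$ swaps that remove some $i\in B_1\cap\hat B$, add some $j\notin B_1\cup\hat B$, and produce a set $B_2$ with $\Pi(B_2)\ge\Pi(B_1)$. A given $B_2$ arises in at most $(N+1)^2$ ways, because $i\in\hat B\setminus B_2$ and $j\in B_2\setminus\hat B$. Summing over all these swaps gives
$$\frac{L^2}5\,\Pi(\mathcal B)\le(N+1)^2 .$$

If $\operatorname{Err}(\hat S)\le N$ and $B$ is unstable, then $B\in\mathcal B$. Hence, uniformly over all methods,
$$\mathbb P(\operatorname{Err}(\hat S)\le N)\le o(1)+5(N+1)^2/L^2\to0 .$$
By Section A.2, the same holds in model (1) under our prior. That prior gives $\mathcal W$ probability $1-o(1)$, which proves the theorem. ∎
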